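# The Principal Axis of the PhaseMax Polytope: A Phase Transition Without an Initial Guess

Claude

*Autonomous unpublished manuscript*

**Abstract.** PhaseMax solves phase retrieval by maximizing the correlation with an initial guess over a random polytope. We ask whether the polytope itself points toward the signal. For Gaussian measurements at any oversampling ratio $\alpha>1$, we determine its ellipsoid of inertia up to a factor $1+o(1)$, simultaneously in all directions. We then show that its principal axis undergoes a single sharp phase transition, at $\alpha_*\approx2.54$. Up to this ratio the axis is asymptotically orthogonal to the signal. Beyond it the two have a positive cosine, which we compute exactly. The analysis is rigorous and uses at most four replicas.

## I. Introduction

In real phase retrieval, one observes $y_i=|\mathbf a_i^\top\boldsymbol\xi|$ for $1\le i\le m$ and looks for $\pm\boldsymbol\xi\in\mathbb R^n$. Both solutions belong to the polytope
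$$
\mathcal P=\{\mathbf x\in\mathbb R^n:\ |\mathbf a_i^\top\mathbf x|\le y_i,\ 1\le i\le m\}.
$$
The PhaseMax method [2], [3] maximizes $\mathbf x_{\rm init}^\top\mathbf x$ over $\mathcal P$, where the guess $\mathbf x_{\rm init}$ is supplied from outside.

Dhifallah and Lu [1] predicted how accurate this guess must be. They placed a Boltzmann distribution on $\mathcal P$ and took its zero-temperature limit by the replica method. Their prediction was proved in [4], which also confines $\mathcal P$ to a deterministic body of revolution around $\boldsymbol\xi$. These results concern the boundary of $\mathcal P$ and do not describe how its mass is distributed.

We study the same Boltzmann distribution at infinite temperature. There it is uniform on $\mathcal P$, and the guess disappears. *Does it still single out the signal?* Let $\Sigma$ be its covariance matrix. We call a top unit eigenvector $\mathbf x_{\rm ax}$ of $\Sigma$ the *principal axis* of $\mathcal P$. Our main result states that, for Gaussian sensing vectors and $m/n\to\alpha$,
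$$
\frac{|\mathbf x_{\rm ax}^\top\boldsymbol\xi|}{\|\boldsymbol\xi\|}\ \xrightarrow{\ \mathbb P\ }\
\begin{cases}0,&1<\alpha\le\alpha_*,\\ \rho(\alpha)>0,&\alpha>\alpha_*,\end{cases}\tag{1}
$$
where $\alpha_*$ and $\rho$ are given by scalar equations. Behind (1) is a formula for the whole matrix $\Sigma$: up to a factor $1+o(1)$ in the semidefinite order, it is the inverse of an explicit weighted sum of the matrices $\mathbf a_i\mathbf a_i^\top$.

The size of a random intersection of constraints has been studied extensively in perceptron models, both at the exponential scale [7] and at the level of fluctuations [8], [9]. Such results do not locate an individual eigenvector of $\Sigma$, which calls for an approximation in operator norm. For the Sherrington–Kirkpatrick model, El Alaoui and Gaitonde [11] bounded the residual between the covariance and its mean-field prediction. Brennecke, Schertzer, Xu and Yau [12] proved convergence in operator norm at high temperature; see also [13]. Our setting has hard constraints at arbitrary density, slab widths that depend on the signal, and unbounded weights. To our knowledge, neither (1) nor the formula for $\Sigma$ has been obtained before.

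Several ingredients come from earlier work. The form of the weights is the one suggested by adaptive TAP heuristics [10], and the strategy of bounding a residual is that of [11]. A quadratic comparison model for the symmetric perceptron also appears in [9]. Our spectral calculation adapts the analysis of spectral initializers by Lu and Li [5] and Mondelli and Montanari [6], who assume bounded weights. The replica symmetric ansatz is replaced by a proof, based on the Gaussian (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [14].

Section II gives the assumptions and theorems, Section III evaluates the formulas, and Section IV concludes. Complete proofs are in the appendix.

## II. Main Results

### A. Technical Assumptions

- **(A.1)** The vectors $\mathbf a_i$ are i.i.d. $\mathcal N(0,I_n/n)$.
- **(A.2)** The signal is deterministic, with $\|\boldsymbol\xi\|=\sqrt n$.
- **(A.3)** $m/n\to\alpha\in(1,\infty)$.

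The scalings are a convenience. They give each $y_i$ the law of $Y=|\mathcal N(0,1)|$. For $\alpha<1$ the polytope is unbounded.

### B. The Boltzmann Distribution at Infinite Temperature

The distribution introduced in [1] has density proportional to $\exp(\beta\,\mathbf x_{\rm init}^\top\mathbf x)$ on $\mathcal P$. At $\beta=0$ its mean vanishes, and the derivative of the mean in $\beta$ is $\Sigma\,\mathbf x_{\rm init}$, where
$$
\Sigma=\frac1{\operatorname{vol}\mathcal P}\int_{\mathcal P}\mathbf x\mathbf x^\top d\mathbf x .
$$
Thus $\mathbf x_{\rm ax}$ is the guess to which the distribution responds most strongly.

Let $\varphi$ be the standard normal density. For $t>0$ set
$$
p(t)=\int_{-t}^t\varphi,\qquad T(t)=\frac{2t\varphi(t)}{p(t)},\qquad d(t)=\frac{T(t)}{1-T(t)} .
$$
The function $T$ decreases from $1$ to $0$. Hence there are unique $r_n,r>0$ with
$$
\sum_{i=1}^mT(y_i/r_n)=n,\qquad \alpha\,\mathbb E\,T(Y/r)=1,\tag{2}
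$$
and $r_n\to r$. Define
$$
M=\sum_{i=1}^m d(y_i/r_n)\,\mathbf a_i\mathbf a_i^\top .
$$

**Theorem 1.** *Under (A.1)–(A.3), with probability tending to one,*
$$
(1-n^{-1/9})\,r_n^2M^{-1}\ \preceq\ \Sigma\ \preceq\ (1+n^{-1/9})\,r_n^2M^{-1}.
$$

The exponent is not optimized. The proof applies unchanged when $y_i$ is any fixed positive function of $\mathbf a_i^\top\boldsymbol\xi$ and of independent i.i.d. noise.

### C. The Phase Transition

For $\lambda>0$ let
$$
T_\lambda=\frac{\lambda d}{1+\lambda d}=\frac{\lambda T}{1+(\lambda-1)T}.
$$
Inside expectations, these functions are evaluated at $Y/r$. Put
$$
V(\lambda)=\alpha\,\mathbb E\,T_\lambda^2,\qquad
H(\lambda)=\alpha\,\mathbb E[(1-Y^2)T_\lambda],\qquad
f(\lambda)=\frac{\alpha\,\mathbb E\,T_\lambda-1}{\lambda}.
$$
The function $V$ increases from $0$ to $\alpha$, and $V(1)<1$. Let $\lambda_e>1$ be the solution of $V(\lambda_e)=1$.

**Theorem 2.** *There is exactly one $\alpha_*\in(1,\infty)$ at which $H(\lambda_e)=1$. Under (A.1)–(A.3), the limit (1) holds with this threshold. For $\alpha>\alpha_*$, the equation $H(\lambda_*)=1$ has a unique solution $\lambda_*\in(1,\lambda_e)$, and*
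$$
\rho(\alpha)^2=\frac{1-V(\lambda_*)}{1-V(\lambda_*)+\alpha\,\mathbb E[Y^2T_{\lambda_*}^2]} .\tag{3}
$$
*In that regime the largest eigenvalue of $\Sigma$ converges in probability to $r^2/f(\lambda_*)$. All other eigenvalues are asymptotically bounded by the smaller number $r^2/f(\lambda_e)$. Finally, $\rho(\alpha)\to1$ as $\alpha\to\infty$.*

The polytope can therefore supply its own initial guess. For $\alpha>2$, let $c_\alpha>0$ solve $\pi c^2/\alpha+c=(1+c^2)\arctan c$. By [4, Proposition 1], the normalized error of PhaseMax tends to zero when the guess has cosine at least $c_\alpha/\sqrt{1+c_\alpha^2}$ with the signal. That result allows the guess to depend on the data. Since $c_\alpha\to0$ as $\alpha\to\infty$, we obtain the following.

**Corollary 3.** *If $\alpha>\max(2,\alpha_*)$ and $\rho(\alpha)>c_\alpha/\sqrt{1+c_\alpha^2}$, then PhaseMax with $\mathbf x_{\rm init}=\mathbf x_{\rm ax}$ recovers $\pm\boldsymbol\xi$ with normalized error tending to zero in probability. This holds for all sufficiently large $\alpha$.*

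## III. Numerical Results

The values below come from trapezoidal quadrature of the formulas in Section II. They are not simulations, and no proof relies on them. At the transition we find $\alpha_*\approx2.54$, $r\approx0.364$ and $\lambda_e\approx2.66$.

| $\alpha$ | 2.54 | 3.02 | 3.52 | 4.39 |
|---|---|---|---|---|
| $r$ | 0.364 | 0.300 | 0.253 | 0.200 |
| $\rho(\alpha)^2$ | 0 | 0.65 | 0.81 | 0.91 |

The two sides of the inequality in Corollary 3 cross near $\alpha=3.5$.

PhaseMax succeeds for every $\alpha>2$ when given a good enough independent guess [1], [4]. So there is a range of ratios in which $\boldsymbol\xi$ is a recoverable vertex of $\mathcal P$ while the principal axis is orthogonal to it. Note also that $\alpha_*$ is a threshold for the shape of the polytope and not for estimation: an optimally tuned spectral method correlates with the signal for all $\alpha>1/2$ [6].

## IV. Conclusion

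We have computed the ellipsoid of inertia of the PhaseMax polytope and found the exact oversampling ratio at which its longest axis turns toward the signal. The argument uses the symmetry $\mathbf x\mapsto-\mathbf x$ throughout. The covariance at a fixed $\beta>0$, where the guess breaks this symmetry, is not treated here.

## Appendix: Technical Details

### A. Preliminaries

A change of variables gives $1/T(t)=\int_0^1e^{t^2(1-u^2)/2}\,du$. Therefore $1/T\ge1+t^2/3$, and $\log(1/T)$ is an increasing convex function of $t^2$. It follows that
$$
d(t)\le 3/t^2,\qquad -tT'(t)/T(t)\ \text{ is strictly increasing.}\tag{4}
$$
A standard normal variable conditioned on $[-t,t]$ has second moment $1-T(t)$ and fourth moment $3(1-T(t))-t^2T(t)$.

Rotate $\boldsymbol\xi$ onto the first axis and write $\mathbf a_i=(z_i,\mathbf g_i)/\sqrt n$, so that $y_i=|z_i|$. Let $A$ and $G$ have rows $\mathbf a_i^\top$ and $\mathbf g_i^\top$. Set
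$$
t_i=y_i/r_n,\qquad T_i=T(t_i),\qquad d_i=d(t_i),\qquad v_i=1-T_i .
$$
By (2), $\sum_iT_i=n$ and $\sum_iv_i=m-n$.

In Appendices A–D we condition on $(z_i)$, taken from one infinite i.i.d. sequence. Almost surely, $r_n\to r$, the empirical averages below converge, and $\max_i|z_i|\le\log n$ for large $n$. The letters $c,C$ denote positive constants, and $L$ denotes a fixed power of $\log n$. All three may change from line to line.

We work with the rescaled polytope $K=\mathcal P/r_n=\{\mathbf x:|\mathbf a_i^\top\mathbf x|\le t_i\ \forall i\}$, whose covariance is $\Sigma_K=\Sigma/r_n^2$. Let $B$ be the centered ball of radius $C_0\sqrt n$, where $C_0\ge2$ is a large constant. The event
$$
\mathcal G=\{\|A\|\le C,\ \ M\succeq cI,\ \ K\subset B\}
$$
has probability tending to one.

To see this, fix $\bar t$ such that $\mathcal I=\{i:t_i\le\bar t\}$ has at least $(1+c)n$ elements. With high probability, both $\sigma_{\min}(G_{\mathcal I})$ and the distance from $z_{\mathcal I}$ to the range of $G_{\mathcal I}$ exceed $c\sqrt n$. Since $\|z\|\le C\sqrt n$, this gives $\sigma_{\min}(A_{\mathcal I})\ge c$. Now use $M\succeq d(\bar t)A_{\mathcal I}^\top A_{\mathcal I}$, and $\|A_{\mathcal I}\mathbf x\|\le\bar t\sqrt m$ on $K$. The bound on $\|A\|$ is standard.

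Introduce a hard and a Gaussian weight for each constraint:
$$
w_i(u)=\frac{\mathbf 1\{|u|\le t_i\}}{p(t_i)},\qquad \bar w_i(u)=\sqrt{1+d_i}\;e^{-d_iu^2/2}.
$$
Both $w_i\varphi$ and $\bar w_i\varphi$ are even probability densities with variance $v_i$. Define
$$
Z=\int_B\prod_iw_i(\mathbf a_i^\top\mathbf x)\,d\mathbf x,\qquad
\bar Z=\int_B\prod_i\bar w_i(\mathbf a_i^\top\mathbf x)\,d\mathbf x,\qquad N=(2\pi e)^{n/2}.
$$

### B. The Replica Integral

Take $\ell\le4$ replicas $\mathbf x^a=(\sqrt n\,s_a,\tilde{\mathbf x}^a)$ and let $Q_{ab}=\tilde{\mathbf x}^a\cdot\tilde{\mathbf x}^b/n$. Each replica is either hard ($w_i^a=w_i$ for all $i$) or Gaussian ($w_i^a=\bar w_i$ for all $i$). Averaging over $\mathbf g_i$ produces the factor
$$
F_i(s,Q)=\int_{\mathbb R^\ell}\varphi_Q(u-z_is)\prod_aw_i^a(u_a)\,du,
$$
where $\varphi_Q$ is the $\mathcal N(0,Q)$ density. The image of Lebesgue measure on the replicas is $c_n(\det Q)^{(n-\ell-2)/2}\,ds\,dQ$, for a constant $c_n$. The restriction $\mathbf x^a\in B$ confines $(s,Q)$ to a fixed bounded set.

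Near $(0,I)$ we use the coordinates
$$
h=Q^{-1}s,\qquad\Delta=Q^{-1}-I,
$$
and write $\delta=\|h\|+\|\Delta\|$. The Jacobian is $1+O(\delta)$. Put
$$
\eta=\frac1n\sum_iz_i^2T_i,\qquad\theta=\frac1n\sum_iT_iv_i,\qquad\omega=\frac1n\sum_iT_i(t_i^2-v_i).
$$
All three have positive finite limits. Let $\omega_a=\omega$ for a hard replica and $\omega_a=2\theta$ for a Gaussian one, and define
$$
\Psi=\frac\eta2\|h\|^2+\frac\theta2\sum_{a<b}\Delta_{ab}^2+\frac18\sum_a\omega_a\Delta_{aa}^2 .
$$

**Lemma 4.** *Let $U=\{\|s\|\le\epsilon,\ \|\log Q\|\le\epsilon\}$, with $\epsilon>0$ a small constant. For fixed $k$ and a set $J$ of at most two rows, let*
$$
W_{J,k}=(\det Q)^{(n-k)/2}\prod_{i\notin J}F_i .
$$
*For large $n$, uniformly in $J$,*
$$
\begin{aligned}
|W_{J,k}-e^{-n\Psi}|&\le(Cn\delta^3+L\delta)\,e^{-cn\delta^2}&&\text{on }U,\\
W_{J,k}&\le e^{-cn}&&\text{outside }U.
\end{aligned}
$$

*Proof.* Write $W=W_{J,k}$. We have
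$$
F_i=\det(I+\Delta)^{1/2}\,e^{-z_i^2h^\top Qh/2}\int e^{z_ih^\top u-u^\top\Delta u/2}\prod_a(w_i^a\varphi)(u_a)\,du .\tag{5}
$$
Derivatives of the logarithm of the integral are cumulants of $z_iu$ and $-uu^\top/2$ under the tilted law. For $\delta\le1/2$ this law is $\tfrac12$-strongly log-concave, so its central moments are bounded. Its mean vanishes at $h=0$, and hence has norm at most $2|z_i|\|h\|$. The first three derivatives of $\log F_i$ are therefore bounded by $C(1+|z_i|)^9$, whose average over $i$ is bounded.

The second-order Taylor polynomial of $\log F_i$ is
$$
\frac{T_i}2\operatorname{tr}\Delta-\frac14\operatorname{tr}\Delta^2-\frac{z_i^2T_i}2\|h\|^2+\frac{v_i^2}2\sum_{a<b}\Delta_{ab}^2+\frac18\sum_a\operatorname{Var}(u_a^2)\Delta_{aa}^2 ,
$$
where $u_a$ has density $w_i^a\varphi$. That of $\frac n2\log\det Q$ is $-\frac n2\operatorname{tr}\Delta+\frac n4\operatorname{tr}\Delta^2$. The linear terms cancel by (2). Moreover, $2v_i-\operatorname{Var}(u_a^2)$ equals $T_i(t_i^2-v_i)$ for a hard replica and $2T_iv_i$ for a Gaussian one. Summing gives
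$$
\log W=-n\Psi+O(n\delta^3+L\delta),
$$
where $L\delta$ accounts for $J$ and $k$. Since $\Psi\ge c\delta^2$, the first estimate follows for small $\epsilon$. We also obtain $W\le e^{-cn}$ on $\partial U$.

Two concavity properties extend this last bound. First, $s\mapsto\log W(s,Q)$ is even, and it is concave by Prékopa's theorem. It is therefore nonincreasing along rays from $0$.

Second, $\tau\mapsto\log W(0,e^{\tau X})$ is concave for every symmetric matrix $X$. Here we use the (B)-theorem [14]: for an origin-symmetric convex set $\mathcal C$ and a diagonal matrix $X$, the standard Gaussian measure of $e^{\tau X}\mathcal C$ is log-concave in $\tau$. By rotation, $X$ may be any symmetric matrix. This treats $F_i$ when all replicas are hard. For a Gaussian replica, write
$$
e^{-d_iu^2/2}=\lim_{b\downarrow0}\ \mathbb P\big(|\sqrt{d_i}\,u-g|\le b\big)\big/p(b),
$$
with $g$ an additional standard normal coordinate that is not dilated. Apply the theorem in the enlarged space and pass to the limit by bounded convergence. The factor $\det Q$ contributes a linear function of $\tau$ to $\log W$.

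If $\|\log Q\|>\epsilon$, these two properties and $W(0,I)=1$ give $W(s,Q)\le W(0,Q)\le e^{-cn}$. If $\|\log Q\|\le\epsilon<\|s\|$, then $W(s,Q)\le W(\epsilon s/\|s\|,Q)\le e^{-cn}$. ∎

To determine $c_n$, integrate $\exp(-\sum_a\|\mathbf x^a\|^2/2)$ in the variables $(s,Q)$. Laplace's method gives
$$
c_n\int e^{-n\Psi_0}\,dh\,d\Delta=(1+o(1))N^\ell,
$$
where $\Psi_0$ is $\Psi$ with $\eta=\theta=1$ and $\omega_a=2$. In particular, for each fixed $q\ge0$,
$$
c_n\le n^CN^\ell,\qquad c_n\int\delta^qe^{-cn\delta^2}\,dh\,d\Delta\le Cn^{-q/2}N^\ell .\tag{6}
$$

### C. A Lower Bound on the Partition Function

**Lemma 5.** *The ratio $N/Z$ is bounded in probability.*

*Proof.* Let $Z^a$ be $Z$ or $\bar Z$ according to the type of replica $a$. Lemma 4 and the value of $c_n$ give
$$
\mathbb E\prod_{a=1}^\ell Z^a=(1+o(1))\,N^\ell\,\eta^{-\ell/2}\,\theta^{-\ell(\ell-1)/4}\prod_a(2/\omega_a)^{1/2}.
$$
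The three cases with $\ell=2$ yield
$$
\mathbb E\big(\sqrt\omega\,Z-\sqrt{2\theta}\,\bar Z\big)^2=o(N^2).
$$
It thus suffices to prove the lemma for $\bar Z$.

On $\mathcal G$, the law $\mathcal N(0,M^{-1})$ gives mass at least $1/2$ to $B$, provided $C_0$ is large. Hence
$$
\bar Z^{-2}\le4(2\pi)^{-n}\,\frac{\det M}{\prod_i(1+d_i)} .
$$
By the Cauchy–Binet formula,
$$
\mathbb E\det M=\frac{(n-1)!}{n^n}\sum_{|\mathcal I|=n}\|z_{\mathcal I}\|^2\prod_{i\in\mathcal I}d_i\ \le\ \frac{(n-1)!}{n^n}\,\|z\|^2\,\pi_n\prod_i(1+d_i).
$$
Here $\pi_n$ is the probability that independent Bernoulli variables with means $T_i=d_i/(1+d_i)$ sum to $n$. Their sum has variance $n\theta$, so Fourier inversion gives $\pi_n\le C/\sqrt n$. Using $\|z\|^2\le Cn$ and Stirling's formula, we conclude that $\mathbb E[\bar Z^{-2}\mathbf 1_{\mathcal G}]\le CN^{-2}$. ∎

### D. Proof of Theorem 1

*An exact identity.* Define the signed measure
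$$
\psi_j=-w_j'-d_j\,u\,w_j,
$$
where the derivative is distributional. It is odd and has atoms $\pm1/p(t_j)$ at $\pm t_j$. Also $\int u\,\varphi\,\psi_j=T_j-d_jv_j=0$. Consequently,
$$
\int u^q\,\varphi\,\psi_j=0\qquad\text{for }q=0,1,2.\tag{7}
$$
Let $E$ be the matrix with rows $\mathbf e_j^\top$, where
$$
\mathbf e_j=\int_B\mathbf x\,\psi_j(\mathbf a_j^\top\mathbf x)\prod_{i\ne j}w_i(\mathbf a_i^\top\mathbf x)\,d\mathbf x .
$$
The atoms correspond to integrals over facets of $K$. On $\mathcal G$, the divergence theorem gives
$$
M\Sigma_K-I=-Z^{-1}A^\top E.\tag{8}
$$
We will show that
$$
\mathbb E\big[\|E\|^4\mathbf 1_{\mathcal G}\big]\le\sum_{j,l}\mathbb E\big[(\mathbf e_j^\top\mathbf e_l)^2\mathbf 1_{\mathcal G}\big]\le Ln^{-1/2}N^4 .\tag{9}
$$
Together with Lemma 5, this bounds the norm of (8) by $n^{-1/9}$ with probability tending to one. The matrix in (8) is similar to the symmetric matrix $M^{1/2}\Sigma_KM^{1/2}-I$, so Theorem 1 follows.

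*The modified rows.* Take four hard replicas. For $\mathcal S\subset\{1,2,3,4\}$, let $F_j^{\mathcal S}$ be $F_j$ with $w_j$ replaced by $\psi_j$ in the replicas belonging to $\mathcal S$. Observe that
$$
\psi_j=-\chi_j',\qquad\chi_j(u)=w_j(u)\Big(1-\frac{d_j}2(t_j^2-u^2)\Big),
$$
and that $|\chi_j|\le w_j$ by (4). Integrate by parts to move these derivatives onto $\varphi_Q$. If $t_j\ge1$, then $\sup w_j\le C$, and if $t_j\le1$, then $\int w_j\le C$. Using respectively the $L^1$ and the supremum norms of the derivatives of $\varphi_Q$, we obtain two bounds, uniform in $j$:

- $|F_j^{\mathcal S}|\le C(\det Q)^{-C}$ on the bounded domain of integration.
- Every derivative of $F_j^{\mathcal S}$ of fixed order in $(h,\Delta)$ is at most $L$ on $\{\delta\le1/2\}$.

Formula (5) also holds for $F_j^{\mathcal S}$, with the same replacement. Expand the exponential under its integral. A term of order $q$ in $(h,\Delta)$ has degree at most $2q$ in $u$. By (7), a monomial survives only if it has degree at least three in every $u_a$ with $a\in\mathcal S$. For $\mathcal S=\{1,2\}$, the first surviving monomial is $u_1^3u_2^3$, which appears at order three. Hence, on $U$,
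$$
\begin{aligned}
F_j^{\{1,2\}}&=\Pi_j(\Delta_{11},\Delta_{12},\Delta_{22})+O(L\delta^4),\\
F_j^{\{1,2,3,4\}}&=O(L\delta^6),
\end{aligned}\tag{10}
$$
where $\Pi_j$ is a cubic form with coefficients at most $L$ in absolute value.

*Summation.* Since $\mathbf x^a\cdot\mathbf x^b=n(Q_{ab}+s_as_b)$, the term $(j,l)$ of (9) with $j\ne l$ is at most
$$
c_nn^2\int(Q_{13}+s_1s_3)(Q_{24}+s_2s_4)\,F_j^{\{1,2\}}F_l^{\{3,4\}}\,W_{\{j,l\},6}\ ds\,dQ .\tag{11}
$$
To justify this, spread each atom uniformly over a short adjacent interval inside the slab. The expected square, without the indicator, is then given by (11) through Fubini's theorem. The corresponding functions $\chi_j$ remain bounded by $\frac32w_j$. Now shrink the intervals, using Fatou's lemma on $\mathcal G$ for the square and dominated convergence in (11).

The region outside $U$ contributes at most $e^{-cn}N^4$ to (11), by (6) and Lemma 4 with a larger $k$. On $U$, the integrand in the coordinates $(h,\Delta)$ is
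$$
\Delta_{13}\Delta_{24}\,\Pi_j(\Delta_{11},\Delta_{12},\Delta_{22})\,\Pi_l(\Delta_{33},\Delta_{34},\Delta_{44})\,e^{-n\Psi}+O\big(L(\delta^9+n\delta^{11})e^{-cn\delta^2}\big).
$$
The leading term is odd in $\Delta_{13}$. Its integral over the whole space is zero, so its integral over $U$ is exponentially small. By (6), the remainder contributes at most $Ln^{-5/2}N^4$ to (11). There are $O(n^2)$ such pairs.

For $j=l$, the two modified factors are replaced by $F_j^{\{1,2,3,4\}}$, and $J=\{j\}$. By (10), the integrand on $U$ is $O(L\delta^8e^{-cn\delta^2})$. Each of these $m$ terms is therefore at most $Ln^{-2}N^4$. This proves (9). ∎

### E. The Principal Axis

Since $\lambda\,\partial_\lambda T_\lambda=T_\lambda(1-T_\lambda)$, we have
$$
\lambda^2f'=1-V,\qquad\lambda H'=H-V+\alpha\,\mathbb E[Y^2T_\lambda^2].\tag{12}
$$
Thus $f$ increases on $(0,\lambda_e]$ from $-\infty$ to its maximum $\zeta_e=f(\lambda_e)$. It vanishes at $1$ and is positive afterward. Let $\lambda(\zeta)$ be the inverse of this increasing branch.

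By (12), $H'>0$ at every solution of $H=1$ in $(0,\lambda_e]$. Also $H<1$ on $(0,1]$, by (2). So $H=1$ has a solution $\lambda_*<\lambda_e$ if and only if $H(\lambda_e)>1$, and this solution is unique.

*The bulk edge.* Let $D=\operatorname{diag}(d_i)$ and $M_\perp=G^\top DG/n$. We use the Marchenko–Pastur theorem in the form of [15], which requires only weak convergence of the empirical law of the $d_i$. It gives a limiting spectral law $\mu$ for $M_\perp$, whose Stieltjes transform $\lambda=\int(x-\zeta)^{-1}\mu(dx)$ solves $f(\lambda)=\zeta$. For $\zeta<0$ this transform is therefore $\lambda(\zeta)$. The transform is positive to the left of the support of $\mu$, while $f\le\zeta_e$ on $(0,\infty)$. Hence the smallest eigenvalue of $M_\perp$ is at most $\zeta_e+o_{\mathbb P}(1)$.

For the reverse bound, note that for all $\mathbf u$,
$$
\mathbf x^\top M_\perp\mathbf x\ge2\,\mathbf u^\top G\mathbf x/\sqrt n-\mathbf u^\top D^{-1}\mathbf u .
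$$
Maximize over $\mathbf u$ in a large fixed ball and minimize over unit $\mathbf x$. By Gordon's inequality [16, Theorem 3], the lower tail of this min–max is at most twice that of the min–max with $\mathbf u^\top G\mathbf x$ replaced by $\mathbf b^\top\mathbf u+\|\mathbf u\|\,\mathbf b'^\top\mathbf x$, for independent standard Gaussian vectors $\mathbf b,\mathbf b'$. Use
$$
2\|\mathbf u\|\|\mathbf b'\|/\sqrt n\le\lambda_e\|\mathbf u\|^2+\|\mathbf b'\|^2/(\lambda_en),
$$
and choose $u_i=b_id_i/(\sqrt n(1+\lambda_ed_i))$, which lies in the ball with high probability. The new min–max is then at least
$$
\frac1n\sum_i\frac{b_i^2d_i}{1+\lambda_ed_i}-\frac{\|\mathbf b'\|^2}{\lambda_en}\ \xrightarrow{\ \mathbb P\ }\ \zeta_e .
$$
So the smallest eigenvalue of $M_\perp$ tends to $\zeta_e$. By interlacing, the two smallest eigenvalues $\mu_1\le\mu_2$ of $M$ satisfy
$$
\mu_1\le\zeta_e+o_{\mathbb P}(1),\qquad\mu_2\ge\zeta_e-o_{\mathbb P}(1).\tag{13}
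$$

*The signal direction.* For $\zeta<0$, the Schur complement formula gives
$$
\frac1{[(M-\zeta)^{-1}]_{11}}=-\zeta+\frac1nz^\top Rz,\qquad R=\Big(D^{-1}+\frac{GG^\top}{n|\zeta|}\Big)^{-1}\preceq D .
$$
The signs of the $z_i$ are uniform and independent of $(y,G)$. By (4), the matrix $\operatorname{diag}(y)\,R\,\operatorname{diag}(y)$ has norm at most $3r_n^2$. Hence $z^\top Rz/n$ has variance $O(1/n)$ over the signs, and its mean is $\sum_iy_i^2R_{ii}/n$. Moreover,
$$
1/R_{ii}=1/d_i+\mathbf g_i^\top(M_\perp^{(i)}-\zeta)^{-1}\mathbf g_i/n,
$$
where $M_\perp^{(i)}$ omits row $i$. The last term converges to $\lambda(\zeta)$ uniformly in $i$, by concentration of Gaussian quadratic forms and the rank-one bound for resolvent traces. We obtain
$$
[(M-\zeta)^{-1}]_{11}\ \xrightarrow{\ \mathbb P\ }\ S(\zeta)=\frac{\lambda(\zeta)}{1-H(\lambda(\zeta))}.
$$
As $\zeta\to-\infty$ we have $-\zeta S(\zeta)\to1$. So the spectral measure of $M$ at $\boldsymbol\xi/\sqrt n$ converges weakly, in probability, to a probability law $\nu$ with Stieltjes transform $S$.

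The function $S$ is meromorphic near $(-\infty,\zeta_e)$ and real on that interval. By Stieltjes inversion, the mass of $\nu$ below $\zeta_e$ sits at the poles of $S$. There are two cases.

- If $H(\lambda_e)>1$, there is one pole, at $f(\lambda_*)$. Its mass is $\lambda_*f'(\lambda_*)/H'(\lambda_*)$, which equals (3) by (12).
- If $H(\lambda_e)\le1$, there is no pole. There is also no atom at $\zeta_e$. Indeed, as $\lambda\uparrow\lambda_e$, (12) gives $\zeta_e-f(\lambda)=O((\lambda_e-\lambda)^2)$ and $1-H(\lambda)\ge c(\lambda_e-\lambda)$, so $(\zeta_e-\zeta)S(\zeta)\to0$.

*Passage to $\Sigma$.* By Theorem 1 and $M\succeq cI$, we have $\|\Sigma_K-M^{-1}\|\to0$ in probability, and both matrices are bounded. The spectral measure of $\Sigma_K$ at $\boldsymbol\xi/\sqrt n$ thus converges to the image of $\nu$ under $\zeta\mapsto1/\zeta$.

In the first case, (13) allows only one eigenvalue of $\Sigma_K$ near the atom at $1/f(\lambda_*)>1/\zeta_e$. This is the largest eigenvalue. It converges to the location of the atom, and its squared overlap with $\boldsymbol\xi/\sqrt n$ converges to the mass (3).

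In the second case, the largest eigenvalue is at least $1/\zeta_e-o_{\mathbb P}(1)$, by (13). The limiting measure gives no mass to $[1/\zeta_e,\infty)$, so the overlap tends to zero.

### F. Uniqueness of the Threshold

It remains to show that $H(\lambda_e)-1$ changes sign exactly once. By (2), $\alpha$ decreases from $\infty$ to $1$ as $r$ increases from $0$ to $\infty$. We take $r$ as the parameter and write
$$
\langle F\rangle=\int_0^\infty F(t)\,e^{-r^2t^2/2}\,dt,\qquad\text{so that}\qquad\alpha\,\mathbb E\,F(Y/r)=\frac{\langle F\rangle}{\langle T\rangle}.
$$
With Gaussian integration by parts for $H$, this gives
$$
V-1=\frac{\langle T_\lambda^2-T\rangle}{\langle T\rangle},\qquad H-1=\frac{\langle-tT_\lambda'-T\rangle}{\langle T\rangle},
$$
where primes on $T$ and $T_\lambda$ denote derivatives in $t$. The two integrands are
$$
T_\lambda^2-T=\frac{T(1-T)\,[(\lambda-1)^2T-1]}{(1+(\lambda-1)T)^2},\qquad
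-tT_\lambda'-T=T\left[\frac{\lambda\,(-tT'/T)}{(1+(\lambda-1)T)^2}-1\right].
$$
Let $\lambda>1$. The first integrand changes sign at most once, from positive to negative. It is negative everywhere if $\lambda\le2$, so $\lambda_e>2$. By (4), the second changes sign at most once, from negative to positive.

If $\langle F\rangle=0$ and $F$ changes from positive to negative at $t_0$, then
$$
\partial_r\langle F\rangle=-r\,\langle(t^2-t_0^2)F\rangle>0 .
$$
Consequently $\partial_rV>0$ where $V=1$, and $\partial_rH<0$ where $H=1$. Since $\partial_\lambda V>0$, the first fact gives $d\lambda_e/dr<0$. Whenever $H(\lambda_e)=1$, we also have $\partial_\lambda H>0$ by (12), and therefore
$$
\frac d{dr}H(\lambda_e)=\partial_rH+\partial_\lambda H\,\frac{d\lambda_e}{dr}<0 .
$$
So $H(\lambda_e)-1$ has at most one zero.

As $r\to\infty$, we have $\alpha\to1$ and $1\ge T_{\lambda_e}(Y/r)\ge T(Y/r)\to1$. Hence $H(\lambda_e)\to\mathbb E(1-Y^2)=0$.

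As $r\to0$, for each fixed $\lambda\in(1,2]$,
$$
H(\lambda)=\frac{\langle(1-r^2t^2)T_\lambda\rangle}{\langle T\rangle}\ \longrightarrow\ \frac{\int_0^\infty T_\lambda}{\int_0^\infty T}>1 .
$$
Hence $\lambda_*$ exists for small $r$, so $H(\lambda_e)>1$, and $\lambda_*\to1$. This proves that $\alpha_*$ exists and is unique, and that $H(\lambda_e)>1$ exactly when $\alpha>\alpha_*$.

In the same limit, $V(\lambda_*)\to\int T^2/\int T<1$ and $\alpha\,\mathbb E[Y^2T_{\lambda_*}^2]=O(r^2)$. By (3), $\rho(\alpha)\to1$. This completes the proof of Theorem 2. ∎
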